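# Local R-Quadratic Convergence of a Decomposition Algorithm for Problems with Global Variables under Second-Order Sufficiency Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Optimization Problem with Global Variables, $N$ systems share $n$ variables and are otherwise independent. De Miguel proved that Inexact Penalty Decomposition (IPD) has a nondegenerate master problem for each large penalty parameter. His theorem assumes linear independence, strict complementarity and second-order sufficiency.

We remove the first two assumptions. We keep the IPD subproblems, fix the penalty parameter, and replace the master problem by a linear least-squares problem. In each round of communication a system receives $n$ numbers and returns $n+1$.

Suppose the data have Lipschitz second derivatives and the second-order sufficient conditions hold for one Lagrange multiplier. Take a large penalty parameter, a small initial sampling radius, and a start close enough to this primal-dual solution. Then the master problems are uniformly nondegenerate and the iterates converge R-quadratically to the minimizer. After a set-up of at most $n(n+1)$ rounds, each iteration takes at most $3n+1$ rounds, however many systems, local variables and constraints there are. The systems may return any sufficiently accurate KKT pairs in a fixed neighborhood of the solution, and we prove that such pairs exist.

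# Chapter 1. Introduction

A decomposition algorithm lets each component of a large model be optimized by its own software, while a coordinator reconciles the shared variables. The usual proofs of fast convergence need the optimal value of each component to be a smooth function of those variables. At a degenerate minimizer it may not even be single-valued. We show that fast convergence is possible nonetheless.

Section 1.1 states the problem, Section 1.2 reviews earlier work, and Sections 1.3 and 1.4 describe our results and their arrangement.

## 1.1 Problem Statement

The Optimization Problem with Global Variables (OPGV) is

$$\min_{x,y_i}\ \sum_{i=1}^N F_i(x,y_i)\quad\text{s.t.}\quad c_i(x,y_i)\ge0,\quad i=1{:}N, \tag{1.1}$$

with global variables $x\in\mathbb R^n$ and local variables $y_i\in\mathbb R^{n_i}$. We make one assumption about it.

**Assumption 1.1** *The point $(x^*,y_1^*,\dots,y_N^*)$ satisfies the second-order sufficient conditions (SOSC) of Appendix A with some multiplier $\bar\lambda$. The functions $F_i$ and $c_i$ have Lipschitz continuous second derivatives near $w_i^*=(x^*,y_i^*)$.*

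No constraint qualification is imposed. An equality constraint may therefore be entered as two inequalities.

## 1.2 State of the Art

### Bilevel Methods

For IPD, de Miguel [dM01, Theorems 3.11, 3.15 and 3.18] obtains a trajectory of nondegenerate master and subproblem minimizers that tends to the OPGV minimizer as the penalty parameter $\gamma\to\infty$. He proves a parallel result for an exact penalty with barrier terms; see also [dMM06]. The hypotheses are the Linear Independence Constraint Qualification (LICQ), the Strict Complementarity Slackness Conditions (SCSC) and the SOSC. Fast convergence follows for each fixed parameter value. A fast rate for the whole process is left open in [dM01, Section 6.1].

Superlinear rates with a decreasing barrier parameter were later proved by DeMiguel and Nogales [dMN08] and by Lou, Luo, Wächter and Wei [LLWW25]. The latter do not need LICQ for the individual subproblems, but they retain standard nondegeneracy assumptions and use second derivatives. The quadratic rate of ALADIN [HFD16] is also proved at a regular KKT point, and its coordinator receives Hessians and Jacobians.

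### Splitting Methods

Progressive hedging [RW91] and progressive decoupling [Roc19] exchange only vectors, and their usual rate guarantees are linear. Evens, Latafat and Patrinos [ELP25] extend their convergence theory to problems where a weakened monotonicity inequality holds only relative to a solution. Themelis, Stella and Patrinos [TSP22] accelerate Douglas–Rachford splitting with Broyden directions. Their superlinear result requires the fixed-point residual to be differentiable at the limit.

### Degenerate and Nonsmooth Problems

Stabilized SQP and the method of multipliers converge fast under the SOSC alone [FS10, FS12]. Each of their iterations, however, solves a problem that couples all the systems.

Charisopoulos and Davis [CD22] obtain superlinear convergence from values and subgradients, for semismooth functions with sharp growth and known optimal value. One of their steps may take as many evaluations as there are unknowns.

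## 1.3 Main Contributions

We propose Shifted Penalty Decomposition (SPD). Under Assumption 1.1, with $\gamma$ large, a small initial radius and a good primal-dual start, Theorem 3.8 establishes the following.

1. **Weaker hypotheses.** The master problems are uniformly nondegenerate without LICQ, SCSC or the strong SOSC. The systems may switch arbitrarily among approximate KKT pairs near the solution.
2. **A rate for the whole process.** With $\gamma$ fixed, the iterates converge R-quadratically to the OPGV minimizer.
3. **Little communication.** No matrices are exchanged. Accuracy $\delta<1/e$ in the global variables takes at most
$$n(n+1)+(3n+1)\lceil\log_2\log(1/\delta)\rceil \tag{1.2}$$
rounds, each consisting of at most one subproblem solve per system.

The count (1.2) does not involve $N$, although the master problem has up to $nN$ unknowns. The region of convergence does depend on the problem, including $N$. We know of no published decomposition algorithm with a superlinear rate, counted in such rounds, under the SOSC alone.

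Several ingredients are borrowed. Shifted targets go back to Powell [Pow69] and are used in progressive hedging. Jacobson and Oksman [JO72] turned values and gradients of a homogeneous function into linear equations for its minimizer, and our cuts are a primal-dual form of their identity. Choosing evaluations so that the rank of a linear system grows is the mechanism of [CD22].

The new steps are to prove that the identity holds to nearly third order at all nearby approximate KKT pairs of a degenerate subproblem, and that $O(n)$ rounds make the resulting equations well conditioned.

## 1.4 Overview of Remaining Chapters

Chapter 2 defines SPD and Chapter 3 analyzes it. Chapter 4 discusses the limits of the result. Appendix A collects definitions and two classical lemmas.

# Chapter 2. Shifted Penalty Decomposition

We first show why the IPD master problem has to be replaced. We then formulate the replacement and state the algorithm. Norms are Euclidean, and $\Pi_S$ is the orthogonal projector onto a subspace $S$.

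## 2.1 Master Problem Nonsmoothness

The $i$th IPD subproblem with target $p\in\mathbb R^n$ is

$$\min_{x_i,y_i}\ F_i(x_i,y_i)+\gamma\|x_i-p\|^2\quad\text{s.t.}\quad c_i(x_i,y_i)\ge0. \tag{2.1}$$

The IPD master problem minimizes the sum of the optimal values over a common target.

Consider a single system with constraints $y_1,y_2\ge0$ and objective

$$F=x^2+y_1^2+2y_2^2+6y_1y_2-x(y_1+y_2).$$

On the feasible set, $F\ge x^2-x(y_1+y_2)+(y_1+y_2)^2$. So the origin satisfies the SOSC and LICQ, with zero multipliers.

For all $\gamma>0$ and $p>0$, problem (2.1) has two strict local minimizers, with $y=(x/2,0)$ and $y=(0,x/4)$. Their values are $a\gamma p^2/(a+\gamma)$ for $a=3/4$ and $a=7/8$. For $p<0$ the minimizer has $y=0$, and the same formula holds with $a=1$.

Thus the master objective is set-valued arbitrarily close to its minimizer, and neither branch is twice differentiable there.

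## 2.2 Problem Formulation

### Subproblems

Write $w=(x,y)$ for the variables of one system, and let $Ew=x$. Put

$$f_i=\frac{F_i}{2\gamma},\qquad \mathcal L_i(w,\mu)=f_i(w)-\mu^Tc_i(w),\qquad \bar\mu_i=\frac{\bar\lambda_i}{2\gamma}.$$

After division by $2\gamma$, the objective of (2.1) is $f_i(w)+\frac12\|Ew-p\|^2$. Derivatives of $\mathcal L_i$ are taken with respect to $w$.

**Definition 2.1** A *reply* of system $i$ to the target $p$, with tolerance $\tau$, is a pair $(w,\mu)$ with $\mu\ge0$ such that, for $x=Ew$ and $g=p-x$,

$$\|\nabla\mathcal L_i(w,\mu)-E^Tg\|\le\tau,\qquad c_{ij}(w)\ge-\tau\ \text{ for all }j,\qquad c_{ij}(w)\le\tau\ \text{ if }\mu_j>0.$$

The system transmits only $x$ and $\varphi=\mathcal L_i(w,\mu)$. In a *round*, each system replies to at most one target.

An exact KKT pair is a reply for every $\tau$, and then $\varphi=f_i(w)$.

### Shifts and Cuts

The master variables are $u=(z,s)\in\mathbb R^n\times Z$, where

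$$Z=\Big\{(s_1,\dots,s_N)\in\mathbb R^{nN}:\sum_is_i=0\Big\}.$$

System $i$ receives targets near $z+s_i$. At a solution $(x^*,s^*)$ it can reply to $x^*+s_i^*$ with $x=x^*$ and $g=s_i^*$. Lemma 3.3 will show that nearby replies obey the trapezoidal rule

$$2\big(\varphi-f_i(w_i^*)\big)\approx(g+s_i^*)^T(x-x^*).$$

Subtracting two such relations eliminates both $f_i(w_i^*)$ and $s_i^{*T}x^*$. Given a radius $R$, base data $(x^\circ,g^\circ,\varphi^\circ)$ and further data $(x,g,\varphi)$ from system $i$, we therefore define the *cut*

$$r(z,s)=\frac1R\Big[2(\varphi-\varphi^\circ)-(g+s_i)^T(x-z)+(g^\circ+s_i)^T(x^\circ-z)\Big]. \tag{2.2}$$

This function is affine in $(z,s)$. Its linear part is

$$(d,\eta)\mapsto\frac1R\Big[(g-g^\circ)^Td-(x-x^\circ)^T\eta_i\Big]. \tag{2.3}$$

## 2.3 Computational Procedure

The inputs are $\gamma$, a radius $R_0\in(0,1/e)$, and estimates $(w_i^0,\mu_i^0)$ with $\mu_i^0\ge0$. Let $z^0$ be the average of the $Ew_i^0$. Let $s^0$ be the projection of $(\nabla_x\mathcal L_i(w_i^0,\mu_i^0))_{i=1}^N$ onto $Z$. Define

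$$\ell_k=\log(1/R_k),\qquad \tau_k=R_k^2\ell_k,\qquad R_{k+1}=R_k^2\ell_k^2. \tag{2.4}$$

Iteration $k$ uses $(z,s)=u^k$, $R=R_k$ and $\tau=\tau_k$. The set-up uses the values for $k=0$.

To *probe* system $i$ along a unit vector $q$ is to send it the two targets $z+s_i\pm Rq$ and form $b=(x^+-x^-)/R$ from the replies. Different systems are probed in parallel.

**Algorithm SPD**

**Step 0 (Set-up)** For each $i$, start with $\hat U_i=\{0\}$ and repeat the following while $\hat U_i\ne\mathbb R^n$.

- Probe along every vector of an orthonormal basis of $\hat U_i^\perp$, and select the pair $(q,b)$ with the largest $q^Tb$.
- If $q^Tb\le\sqrt{R_0}$, leave the loop. Otherwise replace $\hat U_i$ by $\hat U_i+\operatorname{span}\{b\}$.

Consider the quadratic form $\sum_i\|\Pi_{\hat U_i}\eta_i\|^2$ on $Z$. Let $\hat{\mathcal V}$ be the span of its eigenvectors with eigenvalue at most $\sqrt{R_0}$. Set $W=\mathbb R^n\times(Z\cap\hat{\mathcal V}^\perp)$ and $k=0$.

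**Step 1 (Base round)** Discard all cuts. Send the targets $z+s_i$ and store the results as base data. Each reply in Steps 2 and 3 yields one cut. Let $A$ be the matrix whose rows are the linear parts of the cuts collected so far.

**Step 2 (Separate probes)** For each $i$ and for $j=1{:}\dim\hat U_i$, choose a unit vector $q_{ij}\in\hat U_i$ orthogonal to $b_{i1},\dots,b_{i,j-1}$. Probe along it to obtain $b_{ij}$.

**Step 3 (Coupled rounds)** Do the following $n$ times. Choose a unit vector $\omega=(d,\eta)\in W$ that minimizes $\|A\omega\|$. Send the targets $z+s_i+R(d-\eta_i)$ and append the $N$ new cuts.

**Step 4 (Master problem)** Let $u^{k+1}$ solve

$$\min_{u\in u^k+W}\ \sum_{\text{cuts }r}r(u)^2. \tag{2.5}$$

Increase $k$ by one and return to Step 1.

Step 0 takes at most $\sum_{j=0}^{n-1}2(n-j)=n(n+1)$ rounds. An iteration takes at most $1+2n+n$ rounds.

# Chapter 3. Convergence Analysis

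The argument has four stages. Section 3.1 identifies the subspaces that Step 0 estimates. Section 3.2 studies the replies. Section 3.3 proves that the master problem is nondegenerate, and Section 3.4 derives the rate. Assumption 1.1 is in force throughout.

## 3.1 Multiplier Geometry

Let $H_i=\nabla^2\mathcal L_i(w_i^*,\bar\mu_i)$, and let $\mathcal C_i$ be the cone in Definition A.1. The subscript "av" denotes an average over the systems.

Apply Lemma A.3 on $\prod_i\mathcal C_i$, with $Q$ the form in (A.1) and $D(v)=\sum_i\|Ev_i-(Ev)_{\rm av}\|^2$. After division by $2\gamma$, this gives $\bar\gamma>0$ such that, for each $\gamma\ge\bar\gamma$ and some $\alpha>0$,

$$\sum_iv_i^TH_iv_i+\sum_i\|Ev_i-(Ev)_{\rm av}\|^2\ge\alpha\sum_i\|v_i\|^2\qquad(v_i\in\mathcal C_i). \tag{3.1}$$

Taking all but one of the $v_i$ to be zero shows that

$$v^T(H_i+E^TE)v\ge\alpha\|v\|^2\qquad(v\in\mathcal C_i). \tag{3.2}$$

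Fix $\gamma\ge\bar\gamma$. Constants in $O(\cdot)$ depend only on the problem, the given KKT pair and $\gamma$. The same holds for $\beta>0$, whose value may decrease from line to line.

Let $J_i$ be the Jacobian of $c_i$ at $w_i^*$, with rows $J_{ij}$, and let $I_i$ be the active set. For $s\in\mathbb R^n$ define

$$M_i(s)=\{\mu\ge0:\ \mu_j=0\text{ for }j\notin I_i,\ \ \nabla\mathcal L_i(w_i^*,\mu)=E^Ts\}.$$

The set $P_i=\{s:M_i(s)\ne\emptyset\}$ is a polyhedron. It contains $\bar s_i=\nabla_x\mathcal L_i(w_i^*,\bar\mu_i)$, and the KKT conditions give $\bar s\in Z$. Let $T_i$ be the polyhedral cone generated by $P_i-\bar s_i$, and put

$$V_i=T_i\cap(-T_i),\qquad U_i=V_i^\perp,\qquad \mathcal V=\{\eta\in Z:\eta_i\in V_i\text{ for all }i\}.$$

**Definition 3.1** A *reference point* is a vector $u^*=(x^*,s^*)$ with $s^*\in\bar s+\mathcal V$ and $s_i^*\in P_i$ for all $i$. A reply of system $i$ is *admissible* if $\|w-w_i^*\|+\|\mu-\bar\mu_i\|\le\epsilon$, where $\epsilon$ is fixed in Lemma 3.3.

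The point $\bar u=(x^*,\bar s)$ is a reference point. We omit the index $i$ when discussing a single system.

**Lemma 3.2** *For each system the following hold.*

*(i) If $s^*\in\bar s+V$, then $P-s^*\subset T$. If in addition $s^*$ is close enough to $\bar s$, then $s^*\in P$.*

*(ii) If $v\in\mathcal C$, then $Ev\in U$. If also $s^*\in\bar s+V$ and $\mu^*\in M(s^*)$, then $J_jv=0$ whenever $\mu_j^*>0$.*

*(iii) For all $q$, $\operatorname{dist}(q,T)^2+\operatorname{dist}(-q,T)^2\ge\beta\|\Pi_Uq\|^2$.*

**Proof:** Part (i) holds because $T+V=T$ and because $P-\bar s$ coincides with $T$ near the origin.

For (ii), take $s\in P$ and $\mu\in M(s)$. Then $E^T(s-\bar s)=-J^T(\mu-\bar\mu)$ and $\bar\mu^TJv=0$, so

$$(s-\bar s)^TEv=-\sum_{j\in I}\mu_jJ_jv\le0.$$

Hence $Ev$ is in the polar cone of $T$ and is orthogonal to $V$. If $s-\bar s\in V$, the sum vanishes, and so does each of its nonnegative terms.

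The left side of (iii) depends only on $\Pi_Uq$. It is continuous, homogeneous of degree two, and positive on the unit sphere of $U$. ■

## 3.2 Subproblem Solutions

The next lemma takes the place of the implicit function theorem. Part (a) is a version of the familiar error bound under the SOSC [HG99], and part (e) is an inequality of the kind assumed in [ELP25].

**Lemma 3.3** *There is $\epsilon\in(0,1)$ with the following property. Let $u^*$ be a reference point and let $0<R^2\le\tau\le R\le\epsilon$. Consider admissible replies to targets $x^*+s_i^*+h_i$ with $\|h_i\|\le3R$. Put*

$$\Delta_i=w_i-w_i^*,\qquad \xi_i=x_i-x^*,\qquad \zeta_i=g_i-s_i^*=h_i-\xi_i.$$

*Then each reply satisfies (a)–(d), and replies from all $N$ systems together satisfy (e).*

*(a) $\|\Delta_i\|+\operatorname{dist}(\mu_i,M_i(s_i^*))=O(\|h_i\|+\tau)$.*

*(b) $2(\varphi_i-f_i(w_i^*))=(g_i+s_i^*)^T\xi_i+O(R\tau)$.*

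*(c) $\operatorname{dist}(\xi_i,U_i)=O(\tau)$.*

*(d) $h_i^T\xi_i\ge\beta\operatorname{dist}(h_i,T_i)^2-O(R\tau)$.*

*(e) $\sum_i\zeta_i^T\xi_i+\sum_i\|\xi_i-\xi_{\rm av}\|^2\ge\beta\sum_i\|\xi_i\|^2-O(R\tau)$.*

**Proof:** Put $t_1=\|\Delta\|+\|h\|+\tau\le5\epsilon$ and $t_2=\|\Delta\|^2+\tau$. The implied constants below do not depend on small $\epsilon$.

For small $\epsilon$, every $j\notin I$ has $c_j(w)>\tau$ and hence $\mu_j=0$. Also $\mu_j>0$ whenever $\bar\mu_j>0$. Approximate stationarity gives

$$\nabla\mathcal L(w^*,\mu)=E^T(s^*+h)+O(\|\Delta\|+\tau). \tag{3.3}$$

By Lemma A.2 there is $\mu^*\in M(s^*)$ with $\|\mu-\mu^*\|=O(t_1)$.

For $j\in I$ we have $c_j(w)=J_j\Delta+O(\|\Delta\|^2)$. Thus $J_j\Delta\ge-O(t_2)$ for $j\in I$, and $J_j\Delta=O(t_2)$ when $\mu_j>0$. Lemma A.2 now gives

$$v\in\mathcal C\quad\text{with}\quad\|\Delta-v\|=O(t_2). \tag{3.4}$$

By Lemma 3.2(ii), $J_j\Delta=O(t_2)$ also when $\mu_j^*>0$. Every index with $\mu_j\ne\mu_j^*$ falls into one of these two cases, so $(\mu-\mu^*)^TJ\Delta=O(t_1t_2)$. This estimate and approximate stationarity give, respectively,

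$$\nabla\mathcal L(w^*,\mu)^T\Delta=s^{*T}\xi+O(t_1t_2),\qquad \nabla\mathcal L(w,\mu)^T\Delta=g^T\xi+O(t_1t_2). \tag{3.5}$$

Subtract the first relation from the second and expand about $w^*$. Since $\|\mu-\bar\mu\|\le\epsilon$ and $t_1t_2=O(\epsilon\|\Delta\|^2+t_1\tau)$,

$$\zeta^T\xi=\Delta^TH\Delta+O(\epsilon\|\Delta\|^2+t_1\tau). \tag{3.6}$$

Replacing $\Delta$ by $v$ changes any fixed quadratic form by $O(t_1t_2)$. So for small enough $\epsilon$, (3.2) yields

$$h^T\xi=\zeta^T\xi+\|\xi\|^2\ge\tfrac\alpha2\|\Delta\|^2-O(t_1\tau). \tag{3.7}$$

It follows that $\|\Delta\|^2=O\big((\|h\|+\tau)\|\Delta\|+(\|h\|+\tau)^2\big)$, which proves (a). In particular $t_1=O(R)$ and $t_2=O(\tau)$.

For (b), note that $\mathcal L(w^*,\mu)=f(w^*)$. The trapezoidal rule for a function with Lipschitz Hessian gives

$$2\big(\varphi-f(w^*)\big)=\big(\nabla\mathcal L(w,\mu)+\nabla\mathcal L(w^*,\mu)\big)^T\Delta+O(\|\Delta\|^3).$$

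Adding the two relations in (3.5) proves (b). Part (c) follows from (3.4) and $Ev\in U$.

For (d), the $y$-components of (3.3) give $\nabla_y\mathcal L(w^*,\mu)=O(\|\Delta\|+\tau)$. By Lemma A.2 there is $\mu'\ge0$, supported on $I$ and within $O(\|\Delta\|+\tau)$ of $\mu$, with $\nabla_y\mathcal L(w^*,\mu')=0$. The vector $\nabla_x\mathcal L(w^*,\mu')$ belongs to $P$ and equals $s^*+h+O(\|\Delta\|+\tau)$. Lemma 3.2(i) gives $\operatorname{dist}(h,T)=O(\|\Delta\|+\tau)$, and (3.7) then gives (d).

For (e), sum (3.6) over the systems and apply (3.1) to the vectors $v_i$ from (3.4). The left side of (e) is at least $(\alpha-O(\epsilon))\sum_i\|\Delta_i\|^2-O(R\tau)$, which suffices for small $\epsilon$. ■

Without a constraint qualification, a minimizer of (2.1) need not have multipliers. We must therefore show that admissible replies exist. One augmented Lagrangian minimization produces such a reply.

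**Lemma 3.4** *The following holds for small enough $R_0$. Suppose $\|w_i^0-w_i^*\|+\|\mu_i^0-\bar\mu_i\|\le R_0$, and let $u^*$ be a reference point with $\|s^*-\bar s\|\le R_0$. Let $0<R\le R_0$, $\tau=R^2\log(1/R)$, and $p=x^*+s_i^*+h$ with $\|h\|\le3R$. Let $w$ be a global minimizer of*

$$\Psi(w)=f_i(w)+\tfrac12\|Ew-p\|^2+\max_{\mu\ge0}\Big\{-\mu^Tc_i(w)-\tfrac\tau2\|\mu-\mu_i^0\|^2\Big\}$$

*on the ball $\|w-w_i^0\|\le\sqrt{R_0}$, and let $\mu=\max\{0,\mu_i^0-c_i(w)/\tau\}$ be the inner maximizer. Then $(w,\mu)$ is an admissible reply.*

**Proof:** By Lemma A.2, choose $\mu^*\in M(s^*)$ with $\|\mu^*-\bar\mu\|=O(R_0)$. Let $\Delta=w-w^*$, so that $\|\Delta\|\le2\sqrt{R_0}$. Taylor expansion gives

$$\begin{aligned}\Theta&:=\mathcal L(w,\mu^*)-f(w^*)+\tfrac12\|Ew-p\|^2-\tfrac12\|x^*-p\|^2\\&=-h^TE\Delta+\tfrac12\Delta^T(H+E^TE)\Delta+O\big(\sqrt{R_0}\,\|\Delta\|^2\big).\end{aligned}$$

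The point $w^*$ is feasible and lies in the ball. Hence $\Psi(w)\le\Psi(w^*)\le f(w^*)+\frac12\|x^*-p\|^2$. The inner problem is $\tau$-strongly concave, so every $\mu'\ge0$ satisfies

$$\Theta-(\mu'-\mu^*)^Tc(w)+\tfrac\tau2\|\mu-\mu'\|^2\le\tfrac\tau2\|\mu'-\mu^0\|^2. \tag{3.8}$$

Define a map $\nu$ componentwise. Let $\nu(a)_j=a_j$ if $\bar\mu_j>0$, let $\nu(a)_j=\min\{a_j,0\}$ for the other $j\in I$, and let $\nu(a)_j=0$ for $j\notin I$. Then $\nu(Jv)=0$ exactly when $v\in\mathcal C$. By (3.2) and Lemma A.3, there is a fixed $\rho>0$ with

$$\tfrac12v^T(H+E^TE)v+\rho\|\nu(Jv)\|^2\ge\beta\|v\|^2\quad\text{for all }v.$$

Take $\mu'=\mu^*-\rho\,\nu(c(w))$. This vector is nonnegative for small $R_0$, and $\|\mu'-\mu^0\|^2=O(R_0)$. We have $\nu(a)^Ta=\|\nu(a)\|^2$ and $\nu(c(w))=\nu(J\Delta)+O(\|\Delta\|^2)$. So (3.8) gives

$$\tfrac\beta2\|\Delta\|^2-\|h\|\|\Delta\|\le O(\tau R_0).$$

Thus $\|\Delta\|^2=O(R^2+\tau R_0)=O(R_0^2)$. Therefore $w$ is interior to the ball, and $0=\nabla\Psi(w)=\nabla\mathcal L(w,\mu)-E^Tg$.

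Next take $\mu'=\mu^*$ in (3.8). Since $\Theta=O(R^2+\tau R_0)$,

$$\|\mu-\mu^*\|^2=O(R_0+R^2/\tau)=O(R_0+1/\ell_0).$$

For small $R_0$, the pair is therefore within $\epsilon$ of $(w^*,\bar\mu)$, and $\|\mu-\mu^0\|\le1$. If $\mu_j>0$, then $|c_j(w)|=\tau|\mu_j-\mu_j^0|\le\tau$. If $\mu_j=0$, then $c_j(w)\ge\tau\mu_j^0\ge0$. ■

Under LICQ this construction is unnecessary. Exact local minimizers of (2.1) close enough to $w_i^*$ then have scaled multipliers close to $\bar\mu_i$, so they are admissible.

## 3.3 Master Problem Nondegeneracy

We first translate Lemma 3.3 into statements about what the coordinator observes.

**Lemma 3.5** *Let $u^*$ be a reference point and let $u=(z,s)$ be the current iterate. Suppose that $R\le\epsilon$, $\|u-u^*\|\le\theta R$ and $R^2\le\tau\le\theta R$, where $\theta\le1$. For admissible replies the following hold.*

*(i) A probe of system $i$ along $q$ gives*
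$$\|b\|=O(1),\qquad\operatorname{dist}(b,U_i)=O(\tau/R),\qquad q^Tb\ge\beta\|\Pi_{U_i}q\|^2-O(\theta).$$

*(ii) Every cut has a linear part of norm $O(1)$ and satisfies $r(u^*)=O(\tau)$.*

*(iii) Let $a$ be the sum of the linear parts of the $N$ cuts from a coupled round with direction $\omega=(d,\eta)$. Then $a(\omega)\ge\beta\|d\|^2-O(\theta)$.*

**Proof:** Put $e_i=z-x^*+s_i-s_i^*$, so that $\|e_i\|\le\sqrt2\,\theta R$. The displacements $h_i$ used by the algorithm are $e_i$, $e_i\pm Rq$ and $e_i+R(d-\eta_i)$. All have norm at most $3R$, so Lemma 3.3 applies.

The first two claims in (i) follow from parts (a) and (c) of that lemma. For the third, let $h^\pm=e_i\pm Rq$. By parts (a) and (d),

$$\begin{aligned}R^2q^Tb&=(h^+)^T\xi^++(h^-)^T\xi^--e_i^T(\xi^++\xi^-)\\&\ge\beta R^2\big(\operatorname{dist}(q,T_i)^2+\operatorname{dist}(-q,T_i)^2\big)-O(\theta R^2).\end{aligned}$$

Now apply Lemma 3.2(iii).

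The bound on the linear part in (ii) follows from part (a). The bound on $r(u^*)$ follows by subtracting two instances of part (b).

For (iii), put $\xi_i'=\xi_i/R$ and $\zeta_i'=\zeta_i/R$, which are bounded. The base replies have $\xi_i^\circ,\zeta_i^\circ=O(\theta R)$. Hence

$$a(\omega)=\sum_i\big(\zeta_i'^Td-\xi_i'^T\eta_i\big)+O(\theta).$$

Since $\xi_i'+\zeta_i'=d-\eta_i+O(\theta)$ and $\sum_i\eta_i=0$,

$$d=\xi'_{\rm av}+\zeta'_{\rm av}+O(\theta),\qquad-\eta_i=(\xi_i'-\xi'_{\rm av})+(\zeta_i'-\zeta'_{\rm av})+O(\theta).$$

Substitution and part (e) give

$$\begin{aligned}a(\omega)&=\sum_i\zeta_i'^T\xi_i'+\sum_i\|\xi_i'-\xi'_{\rm av}\|^2+N\|\zeta'_{\rm av}\|^2+O(\theta)\\&\ge\beta\big(\|\xi'_{\rm av}\|^2+\|\zeta'_{\rm av}\|^2\big)-O(\theta).\end{aligned}$$

The expression for $d$ completes the proof. ■

Next we show that the set-up finds the right subspaces.

**Lemma 3.6** *If $R_0$ and $\|u^0-\bar u\|/R_0$ are small enough and the replies are admissible, then Step 0 gives*

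$$\|\Pi_{\hat U_i}-\Pi_{U_i}\|=O(R_0\ell_0),\qquad\|\Pi_{\hat{\mathcal V}}-\Pi_{\mathcal V}\|=O(R_0\ell_0).$$

**Proof:** Use Lemma 3.5 with reference point $\bar u$ and small $\theta$. Put $\sigma=\tau_0/R_0=R_0\ell_0$, and note that $\sigma/\sqrt{R_0}\to0$ as $R_0\to0$.

Fix a system. We claim that after $j\le\dim U$ enlargements there is a $j$-dimensional subspace $U'\subset U$ with $\|\Pi_{\hat U}-\Pi_{U'}\|=O(\sigma)$. This is clear for $j=0$.

Suppose the claim holds with $j<\dim U$. A unit vector in $U\cap U'^\perp$ has a projection onto $\hat U^\perp$ of norm at least $1/2$. Hence some probed basis vector has $\|\Pi_Uq\|\ge1/(2\sqrt n)$. By Lemma 3.5(i), the selected pair has $q^Tb\ge\beta/(8n)>\sqrt{R_0}$, so the subspace is enlarged.

The selected $b$ is bounded, lies at distance at least $\beta/(8n)$ from $\hat U$, and lies within $O(\sigma)$ of $\Pi_Ub$. The unit vectors along $\Pi_{\hat U^\perp}b$ and $\Pi_{U'^\perp}\Pi_Ub$ therefore differ by $O(\sigma)$. So the claim holds for $j+1$ with $U'+\operatorname{span}\{\Pi_Ub\}$. There are at most $n$ such steps, so the constants remain bounded.

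When $j=\dim U$ we have $U'=U$. Any further probe has $q\perp\hat U$ and hence $q^Tb=O(\sigma)<\sqrt{R_0}$. The loop ends, and the first estimate follows.

The quadratic form in Step 0 now differs by $O(\sigma)$ from the fixed form $\sum_i\|\Pi_{U_i}\eta_i\|^2$ on $Z$, whose kernel is $\mathcal V$. So $\dim\mathcal V$ of its eigenvalues are $O(\sigma)$, and the rest are bounded away from zero. The threshold $\sqrt{R_0}$ separates the two groups. A spectral projector of a symmetric matrix across a fixed gap moves by $O(\sigma)$ under such a perturbation [DK70], which gives the second estimate. ■

The next theorem is the counterpart for SPD of [dM01, Theorem 3.18].

**Theorem 3.7** *There is $\bar\theta\in(0,1/2]$ with the following property. Suppose an iteration satisfies the hypotheses of Lemma 3.5 with $\theta=\bar\theta$. Suppose also that the projectors onto $\hat U_i$ and $\hat{\mathcal V}$ are within $\bar\theta$ of those onto $U_i$ and $\mathcal V$. Then, for any admissible replies, the matrix $A$ in Step 4 satisfies*

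$$\|A\omega\|\ge\bar\theta\|\omega\|\qquad\text{for all }\omega\in W.$$

**Proof:** Otherwise there is a sequence of such iterations with $\theta\to0$, each having a unit vector $\omega_{n+1}\in W$ with $\|A\omega_{n+1}\|<\theta$.

Let $\omega_1,\dots,\omega_n$ be the directions chosen in Step 3, and let $a_1,\dots,a_n$ be the corresponding functionals from Lemma 3.5(iii). The matrix $A_j$ used to choose $\omega_j$ consists of rows of $A$. Therefore

$$\|A_j\omega_j\|\le\|A_j\omega_{n+1}\|<\theta\qquad(j=1{:}n). \tag{3.9}$$

Projectors at distance less than one have equal rank, so all dimensions are constant along the sequence. The vectors $q_{ij}$, $b_{ij}$, $\omega_j$ and the rows of $A$ are bounded. Pass to a subsequence on which they all converge, and use the same symbols for the limits.

Let $K$ be the subspace of $\mathbb R^n\times(Z\cap\mathcal V^\perp)$ annihilated by the limiting rows from Step 2. We first show that $\dim K\le n$.

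By Lemma 3.5(i) and the choices made in Step 2, the limits satisfy

$$q_{ij},b_{ij}\in U_i,\qquad q_{ij}^Tb_{ij}\ge\beta,\qquad q_{ij}^Tb_{il}=0\quad(l<j).$$

This triangular pattern shows that, for each $i$, the vectors $b_{ij}$ form a basis of $U_i$.

Let $(0,\eta)\in K$. By (2.3), subtracting the two rows of a probe gives $b_{ij}^T\eta_i=0$. Thus $\eta_i\in V_i$ for all $i$, and so $\eta\in\mathcal V\cap\mathcal V^\perp=\{0\}$. The map $(d,\eta)\mapsto d$ is therefore injective on $K$, and $\dim K\le n$.

By (3.9) and the choice of $\omega_{n+1}$, all the limits $\omega_1,\dots,\omega_{n+1}$ lie in $K$, and $a_l(\omega_j)=0$ for $l<j$. They are unit vectors, so their $d$-components are nonzero. Lemma 3.5(iii) then gives $a_j(\omega_j)>0$ for $j\le n$.

Applying $a_1,\dots,a_n$ in turn to a vanishing linear combination shows that $\omega_1,\dots,\omega_{n+1}$ are linearly independent. This contradicts $\dim K\le n$. ■

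## 3.4 Fast Local Convergence

We can now prove the main result.

**Theorem 3.8** *Let Assumption 1.1 hold and fix $\gamma\ge\bar\gamma$. There are $\kappa,\bar R>0$ such that the following hold whenever $0<R_0\le\bar R$ and*

$$\|w_i^0-w_i^*\|+\|\mu_i^0-\bar\mu_i\|\le\kappa R_0,\qquad i=1{:}N.$$

*(i) As long as the earlier replies are admissible, every target sent by SPD has an admissible reply. Lemma 3.4 provides one.*

*For every choice of admissible replies:*

*(ii) Each master problem (2.5) has a unique minimizer. The eigenvalues of its Hessian on $W$ lie between two positive constants independent of $k$.*

*(iii) There is a reference point $u^*=(x^*,s^*)$ such that*
$$\|u^k-u^*\|\le R_k\le R_0^{\,2^{k-1}}\qquad\text{for all }k\ge0.$$

*(iv) The base replies $(w_i,\mu_i)$ of iteration $k$ satisfy $\|w_i-w_i^*\|=O(R_k)$. The vector $2\gamma(\mu_1,\dots,\mu_N)$ is within $O(R_k)$ of the set of Lagrange multipliers of (1.1) at the minimizer.*

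*In particular, for $0<\delta<1/e$, the number of rounds needed to reach $\|z^k-x^*\|\le\delta$ is at most (1.2).*

**Proof:** We take $\kappa$ and $\bar R$ small enough for the finitely many requirements below, and in particular so that $\ell_0\ge14$. The sequences $R_k$ and $\tau_k/R_k=R_k\ell_k$ then decrease. So we may assume $R_k\le\epsilon$ and $R_k^2\le\tau_k\le\bar\theta R_k$ for all $k$.

The initialization gives $\|u^0-\bar u\|=O(\kappa R_0)$. Lemma 3.4, with reference point $\bar u$, supplies admissible replies during the set-up. By Lemma 3.6, the projector hypotheses of Theorem 3.7 hold.

We next locate the limit. We have $\|\Pi_{\hat{\mathcal V}}\eta\|\ge\frac12\|\eta\|$ for $\eta\in\mathcal V$, and the two subspaces have equal dimension. Hence there is $\eta\in\mathcal V$ with

$$\Pi_{\hat{\mathcal V}}\eta=\Pi_{\hat{\mathcal V}}(s^0-\bar s),\qquad\|\eta\|\le2\|s^0-\bar s\|.$$

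Put $s^*=\bar s+\eta$. By Lemma 3.2(i), $u^*=(x^*,s^*)$ is a reference point. It lies in $u^0+W$, the affine space that contains every iterate. For small $\kappa$ we have $\|s^*-\bar s\|\le R_0$ and $\|u^0-u^*\|\le\bar\theta R_0$.

Suppose that $\|u^k-u^*\|\le\bar\theta R_k$. Every target of iteration $k$ is within $3R_k$ of $x^*+s_i^*$, so Lemma 3.4 gives (i) for this iteration. Theorem 3.7 and Lemma 3.5(ii) give (ii).

Let $\mathbf r(u)$ be the vector of cut values, which has at most $3nN$ entries. The point $u^*$ is feasible for (2.5), so $\|\mathbf r(u^{k+1})\|\le\|\mathbf r(u^*)\|$. Therefore

$$\bar\theta\|u^{k+1}-u^*\|\le\|\mathbf r(u^{k+1})-\mathbf r(u^*)\|\le2\|\mathbf r(u^*)\|=O(\tau_k)=O(R_{k+1}/\ell_k).$$

Since $\ell_k\ge\log(1/\bar R)$, a small $\bar R$ gives $\|u^{k+1}-u^*\|\le\bar\theta R_{k+1}$. This completes the induction.

To bound the radii, note that $\ell_{k+1}=2\ell_k-2\log\ell_k$ and $\ell_k\le2^k\ell_0$. Hence

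$$\frac{\ell_k}{2^k}=\ell_0-\sum_{j<k}\frac{\log\ell_j}{2^j}\ge\ell_0-2\log(2\ell_0)\ge\frac{\ell_0}2.$$

This proves (iii).

Because $\sum_is_i^*=0$, every element of $2\gamma\prod_iM_i(s_i^*)$ is a Lagrange multiplier of (1.1). So (iv) follows from Lemma 3.3(a).

Finally, $R_k\le\exp(-2^k)$, so $\lceil\log_2\log(1/\delta)\rceil$ iterations suffice. The round counts in Section 2.3 give (1.2). ■

# Chapter 4. Conclusions and Future Research

## 4.1 Local Convergence

The IPD subproblems support an R-quadratically convergent decomposition algorithm under Assumption 1.1 alone. The trapezoidal relation in Lemma 3.3(b) replaces smoothness of the optimal-value functions, because it holds on all nearby solution branches at once. The separate probes leave at most $n$ directions undetermined, and this is why the number of rounds does not grow with $N$. We do not claim that $3n+1$ is the least possible number.

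## 4.2 Global Convergence

The result is local. Theorem 3.7 is proved by compactness and gives no numerical estimate of the region of convergence. An adaptive choice of $\gamma$ and $R_0$, combined with a globally convergent first phase, remains to be developed.

## 4.3 Computational Questions

We have counted rounds and have not bounded the work inside a subproblem solve. The minimization in Lemma 3.4 becomes ill conditioned as $\tau\to0$. The cuts also involve differences of function values, so rounding error will limit the useful radius. We have not tested SPD numerically.

# Appendix A. Optimality Conditions

Let $I_i=\{j:c_{ij}(w_i^*)=0\}$ and $\Lambda_i(w)=F_i(w)-\bar\lambda_i^Tc_i(w)$.

**Definition A.1** A feasible point of (1.1) is a *KKT point* with multiplier $\bar\lambda\ge0$ if $\bar\lambda_{ij}=0$ for $j\notin I_i$, $\nabla_y\Lambda_i(w_i^*)=0$ for all $i$, and $\sum_i\nabla_x\Lambda_i(w_i^*)=0$. Define

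$$\mathcal C_i=\{v:\ \nabla c_{ij}(w_i^*)^Tv\ge0\text{ for }j\in I_i,\text{ with equality if }\bar\lambda_{ij}>0\}.$$

The KKT point satisfies the *SOSC* if

$$\sum_iv_i^T\nabla^2\Lambda_i(w_i^*)v_i>0 \tag{A.1}$$

for every nonzero $(v_1,\dots,v_N)\in\prod_i\mathcal C_i$ with $Ev_1=\dots=Ev_N$.

This is the condition used in [dM01]. We also need Hoffman's error bound [Hof52] and a conic form of Debreu's lemma [Deb52].

**Lemma A.2** *For fixed matrices $B$ and $B'$ there is a constant $C$ with the following property. Whenever $S=\{v:Bv\le b,\ B'v=b'\}$ is nonempty, every $v$ satisfies*

$$\operatorname{dist}(v,S)\le C\big(\|\max\{0,Bv-b\}\|+\|B'v-b'\|\big).$$

**Lemma A.3** *Let $Q$ and $D\ge0$ be continuous and positively homogeneous of degree two on a closed cone in a Euclidean space. Suppose $Q(v)>0$ whenever $v\ne0$ and $D(v)=0$. Then there is $\alpha>0$ such that $Q(v)+\rho D(v)\ge\alpha\|v\|^2$ on the cone for all large $\rho$.*

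**Proof:** Otherwise there are unit vectors $v_m$ in the cone with $Q(v_m)+mD(v_m)<1/m$. Any limit point has $D=0$ and $Q\le0$, a contradiction. ■
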